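\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbf{R}}
\renewcommand{\SS}{\mathbf{S}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
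\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{On the Statistical Limits of Exact and Approximate\\ Kernel Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the leading canonical function of one view can be learned from $N$ paired samples when the two views differ in complexity. Each view has a regularity index $s_i$, normalized so that regression in view $i$ has squared error $N^{-s_i/(s_i+1)}$. Under a bounded density ratio, a spectral gap and standard kernel conditions, we show that kernel canonical correlation analysis (KCCA) has worst-case rate exactly $N^{-s_1/(s_1+1)}+N^{-2s_2/(s_2+2)}$. Its Nystr\"om approximation attains this rate with a number of landmarks nearly linear in the effective dimensions. The minimax rate, however, is $N^{-s_1/(s_1+1)}+N^{-s_2}$, up to logarithmic factors in the second term. KCCA can therefore be suboptimal by a power of $N$, however it is tuned. The loss is a bias governed by the ridge leverage scores of the other view, and removing it gives a Nystr\"om method that attains the minimax rate. In particular, if the second canonical function lies in its reproducing kernel Hilbert space, the first can be learned as fast as if the second were known.
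\end{abstract}

\section{Introduction}
\label{s:intro}

Kernel canonical correlation analysis (KCCA, \citealp{Akaho01,BachJordan02}) looks for one function of each of two random vectors such that the two outputs are highly correlated. It is a nonlinear form of the method of \citet{Hotelling36} and a standard tool for learning representations from two views of the same data.

Its population target is the pair of functions with maximal correlation \citep{Renyi59,BreimanFriedman85}. For a random pair $(\x,\y)$, let $\calT h=\bbE[h(\x)\mid \y]$ act on square-integrable functions of $\x$ with mean zero, and let $\rho\ge\rho_2\ge\cdots$ be its singular values. The leading \emph{canonical functions} $f$ and $g$ have mean zero and variance one, and satisfy
\begin{gather}\label{e:canonical}
\bbE[f(\x)\mid\y]=\rho\, g(\y),\qquad \bbE[g(\y)\mid\x]=\rho f(\x).
\end{gather}
We study the estimation of $f$; results for $g$ follow by exchanging the views. Since sign, scale and additive constants are irrelevant, the error of an estimate $\hat f$ is
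\begin{gather*}
\err(\hat f)=\min_{c\in\bbR}\Var(f-c\hat f).
\end{gather*}
This is the squared sine of the $L^2$ angle between $f$ and the centered $\hat f$.

We observe independent copies $(\x_1,\y_1),\dots,(\x_N,\y_N)$ of $(\x,\y)$. View $i$ has a kernel $k_i$ with reproducing kernel Hilbert space (RKHS) $\calH_i$ and Gram matrix $\K_i$. The Nystr\"om method \citep{WilliamsSeeger01} chooses $M_i$ landmarks and applies to every feature vector the orthogonal projection $\Pi_i$ onto the span of the landmark features. Let $\LL_i\preceq\K_i$ be the resulting Gram matrix. With $\HH=\I-\frac1N\1\1^\top$, we write $\overline{\K}_i=\HH\K_i\HH$ and $\overline{\LL}_i=\HH\LL_i\HH$, and define
\begin{gather*}
\SS_i(\lambda)=\overline{\LL}_i(\overline{\LL}_i+N\lambda\I)^{-1},\qquad \SS_i=\SS_i(\lambda_i),
\end{gather*}
where $\lambda_1,\lambda_2>0$ are regularization parameters. In the formulation of \citet{BachJordan02} and \citet{Wang16}, Nystr\"om KCCA (NKCCA) computes the top left singular vector $\vv$ of $\SS_1\SS_2$. The estimate is
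\begin{gather}\label{e:estimator}
\hat f=\sum_{i=1}^N(\HH\balpha)_i\,\Pi_1k_1(\x_i,\cdot),\qquad \balpha=\sqrt N\,(\overline{\LL}_1+N\lambda_1\I)^{-1}\vv .
\end{gather}
Exact KCCA is the case $\LL_i=\K_i$.

\citet{Wang16} bounded the distance between NKCCA and exact KCCA on a fixed sample. That paper asked for a sharp statistical guarantee, and observed that its analysis misses the interaction between the two kernels. For exact KCCA, \citet{Fukumizu07} proved consistency, and \citet{FanLian16} found the minimax rate in terms of an eigenvalue decay common to both views. These results do not say what a complicated view costs when we learn a representation of a simpler one.

\paragraph{Our contributions}
We answer this question in terms of regularity indices $s_1$ and $s_2$, defined in Section~\ref{s:rates}. First, we show that NKCCA attains the rate in the first row of Table~\ref{t:rates}, and that exact KCCA cannot improve on it for any choice of $(\lambda_1,\lambda_2)$. Second, we identify a bias caused by the ridge leverage scores of view~2 and remove it, keeping the usual cost of a Nystr\"om method. Third, we prove a lower bound for all estimators, which shows that the corrected method is minimax optimal. The bounds match up to constants when $s_2>s_1/(s_1+1)$, and up to logarithmic factors otherwise.

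For example, suppose $g\in\calH_2$ and nothing is assumed about the spectrum of view~2, so that $s_2=1$. A theory governed by the harder view gives at best $N^{-1/2}$. When $s_1\ge2$, the true rate of KCCA is $N^{-2/3}$. The corrected method attains $N^{-s_1/(s_1+1)}$, which approaches $N^{-1}$ as view~1 becomes simpler.

\begin{table}[t]
\centering
\caption{Worst-case order of $\err(\hat f)$ over the class $\calP$ of Section~\ref{s:rates}, for $\beta_1+\gamma_1>1$.}
\label{t:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}\hline
KCCA and NKCCA & $N^{-s_1/(s_1+1)}+N^{-2s_2/(s_2+2)}$ & Theorems~\ref{thm:nkcca} and~\ref{thm:kcca-lower}\\ \hline
Leverage-corrected NKCCA & $N^{-s_1/(s_1+1)}+N^{-s_2}\log^5N$ & Theorem~\ref{thm:corrected}\\ \hline
Lower bound for all estimators & $N^{-s_1/(s_1+1)}+(N\log N)^{-s_2}$ & Theorem~\ref{thm:minimax}\\ \hline
\end{tabular}
\end{table}

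\section{Learning rates in KCCA}
\label{s:rates}

\paragraph{Notations}
We write $\norm{\cdot}$ for Hilbert space norms and operator norms, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Hilbert--Schmidt and nuclear norms, and $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ for the usual vector norms. The vectors $\f,\g\in\bbR^N$ have entries $f(\x_i)/\sqrt N$ and $g(\y_i)/\sqrt N$. A \emph{problem} is a distribution together with two kernels. In statements involving $\OP$ and $o_P$ the problem may change with $N$, while the constants in the assumptions stay fixed. All upper bounds are therefore uniform over the problems considered.

\begin{assum}\label{a:basic}
The kernels are measurable and at most $1$ on the diagonal, and their RKHSs are separable. The law of $(\x,\y)$ has a density at most $B$ with respect to the product of its marginals. Finally, $\rho^2-\rho_2^2\ge\Delta>0$.
\end{assum}

This assumption is in force throughout. Let $\bSigma_i$ be the population covariance operator on $\calH_i$. The \emph{effective dimension} and \emph{approximation error} of view~1 are
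\begin{gather*}
d_1(\lambda)=\tr\left(\bSigma_1(\bSigma_1+\lambda\I)^{-1}\right),\qquad
a_1(\lambda)=\min_{h\in\calH_1}\ \Var(f-h)+\lambda\norm{h}_{\calH_1}^2,
\end{gather*}
and $d_2$, $a_2$ are defined in the same way from $\bSigma_2$ and $g$. Fix $B\ge2$, $\Delta\le1/8$, $Q\ge4$ and exponents $\beta_i,\gamma_i\in(0,1]$. The class $\calP$ consists of the problems with
\begin{gather}\label{e:class}
d_i(\lambda)\le Q\lambda^{-\gamma_i},\qquad a_i(\lambda)\le Q\lambda^{\beta_i}\qquad\text{for }\lambda\in(0,1],\ i=1,2.
\end{gather}
The \emph{regularity index} of view $i$ is $s_i=\beta_i/\gamma_i$. We always have $d_i(\lambda)\le1/\lambda$, so $\gamma_i=1$ is no restriction. We have $\beta_i=1$ when the canonical function has squared RKHS norm at most $Q$, and smaller $\beta_i$ allows it to lie outside the RKHS. These are the usual conditions for kernel ridge regression, where the rate is $N^{-s_i/(s_i+1)}$.

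The landmarks of each view are chosen from that view's sample, using independent randomness. We require only that
\begin{gather}\label{e:landmarks}
\K_i-\LL_i\preceq N\lambda_i\I
\end{gather}
with probability tending to one. Ridge leverage score sampling \citep{AlaouiMahoney15} provides this. Specifically, the algorithm of \citet{MuscoMusco17} achieves \eqref{e:landmarks} with probability $1-1/N$, using $M_i=\calO((\hat d_i+1)\log N)$ landmarks, where $\hat d_i=\tr(\K_i(\K_i+N\lambda_i\I)^{-1})$. Centering changes this trace by at most one, so Lemma~\ref{lem:smoother} below gives $M_i=\OP((d_i(\lambda_i)+1)\log N)$. In the proofs we replace $\LL_i$ by $\K_i$ whenever \eqref{e:landmarks} fails. This affects no asymptotic statement and lets us assume that \eqref{e:landmarks} always holds.

\begin{lem}\label{lem:smoother}
For $\lambda\ge\lambda_1$ we have $\0\preceq\SS_1(\lambda)\preceq\overline{\K}_1(\overline{\K}_1+N\lambda\I)^{-1}\preceq\I$, and
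\begin{gather*}
\bbE\tr\SS_1(\lambda)\le d_1(\lambda),\qquad \bbE\,\f^\top(\I-\SS_1(\lambda))\f\le2\left(a_1(\lambda)+1/N\right).
\end{gather*}
The same holds for view~2 with $\g$ in place of $\f$.
\end{lem}
\begin{proof}
Let $\SS'=\overline{\K}_1(\overline{\K}_1+N\lambda\I)^{-1}$. The ordering follows from $\overline{\LL}_1\preceq\overline{\K}_1$. The trace of $\SS'$ is a concave increasing function of the empirical covariance operator, whose mean is $(1-1/N)\bSigma_1$. Jensen's inequality gives the first bound. By \eqref{e:landmarks}, $\overline{\K}_1+N\lambda\I\preceq2(\overline{\LL}_1+N\lambda\I)$, so $\I-\SS_1(\lambda)\preceq2(\I-\SS')$. Writing $\Var_N$ for the empirical variance, the ridge regression identity reads
\begin{gather*}
\f^\top(\I-\SS')\f=\norm{(\I-\HH)\f}^2+\min_{h\in\calH_1}\left\{\Var_N(f-h)+\lambda\norm{h}^2_{\calH_1}\right\}.
\end{gather*}
Its expectation is at most $1/N+a_1(\lambda)$.
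\end{proof}

Both of our estimators have the following form. Let $\PP\in\bbR^{N\times N}$ be computed from view~2 alone; it need not be symmetric. Take an eigenvector $\vv$ of
\begin{gather*}
\Z=\SS_1\PP\SS_1
\end{gather*}
for its largest real eigenvalue, and let $\hat f_{\PP}$ be given by \eqref{e:estimator}. A real eigenvalue exists because $\Z\1=\0$. NKCCA is the choice $\PP=\SS_2^2$. The next lemma is the main tool of the paper and is proved in Appendix~\ref{s:proof}.

\begin{lem}\label{lem:key}
Let $p_N\ge1$ and $e_N$ be deterministic, with $\norm{\PP}\le p_N$ and $p_Ne_N\to0$. Suppose that
\begin{enumerate}
\item $\uu^\top\PP\uu\le\norm{\uu}^2+o_P(1)\cdot N\norm{\uu}_\infty^2$, uniformly over $\uu\in\bbR^N$;
\item $\left(p_N^2/\lambda_1+\norm{\PP}_*\right)\log^2N=o_P(N)$;
\item $\displaystyle p_N^2\Big(a_1(\lambda_1)+\frac{d_1(\lambda_1)+1}{N}\Big)+\frac{\norm{(\I-\PP)\g}_1^2}{N}+\Big(\frac1N\sum_{i=1}^N\abs{\PP_{ii}}\Big)^2=\OP(e_N^2)$.
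\end{enumerate}
Then $\err(\hat f_{\PP})=\OP(e_N^2)$.
\end{lem}

\paragraph{Remark}
The regression variance $d_2(\lambda_2)/N$ of view~2 does not appear in condition~3. View~2 contributes an $\ell_1$ bias and the \emph{diagonal} of $\PP$. The diagonal matters because $\PP_{ii}$ multiplies the noise in observation $i$ by itself. Nothing is assumed about the smoothness of the other canonical functions.

\subsection{Estimation error of NKCCA}

\begin{thm}\label{thm:nkcca}
Suppose that $N\lambda_1/\log^2N\to\infty$, $d_2(\lambda_2)\log^2N/N\to0$ and $a_1(\lambda_1)+a_2(\lambda_2)\to0$. Then exact KCCA and NKCCA satisfy
\begin{gather}\label{e:nkcca}
\err(\hat f)=\OP\left(a_1(\lambda_1)+\frac{d_1(\lambda_1)+1}{N}+a_2(\lambda_2)+\Big(\frac{d_2(\lambda_2)}{N}\Big)^2\right).
\end{gather}
In particular, let $\beta_1+\gamma_1>1$, $\epsilon=N^{-s_1/(s_1+1)}+N^{-2s_2/(s_2+2)}$ and $\lambda_i=\epsilon^{1/\beta_i}$. Then $\err(\hat f)=\OP(\epsilon)$ on $\calP$, with $M_i=\OP(\epsilon^{-1/s_i}\log N)$ landmarks.
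\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:key} with $\PP=\SS_2^2$ and $p_N=1$. Condition~1 holds because $\PP\preceq\I$. We have $\norm{\PP}_*=\sum_i\abs{\PP_{ii}}\le\tr\SS_2$ and
\begin{gather*}
\norm{(\I-\PP)\g}_1^2/N\le\norm{(\I-\SS_2^2)\g}^2\le4\,\g^\top(\I-\SS_2)\g .
\end{gather*}
Lemma~\ref{lem:smoother} now gives conditions~2 and~3, and hence \eqref{e:nkcca}. For the stated $\lambda_i$ we have $a_i(\lambda_i)\le Q\epsilon$ and $d_i(\lambda_i)\le Q\epsilon^{-1/s_i}$. It follows that $d_1(\lambda_1)/N\le Q\epsilon$ and $d_2(\lambda_2)/N\le Q\sqrt\epsilon$. Finally, $N\lambda_1\ge N^{1-1/(\beta_1+\gamma_1)}$ grows as a power of $N$.
\end{proof}

We next show that the last term of \eqref{e:nkcca} reflects a real defect of KCCA. All of our lower bounds use finitely supported distributions with explicit feature vectors of norm at most one. They can therefore be realized with one fixed kernel, the inner product on the unit ball of $\ell_2$. We write $\mathbf e_j$ for the standard basis, and check membership in $\calP$ as follows.

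\begin{lem}\label{lem:member}
Suppose the nonzero eigenvalues of $\bSigma_i$ consist of at most three that are at least $1/3$, and possibly $D$ others with minimum at least $D^{-1/\gamma_i}/6$ and mean at most $D^{-1/\gamma_i}$. Suppose the canonical function lies in the span of the corresponding eigenfunctions, with squared $L^2$ norm at most $D^{-s_i}/6$ along the last $D$. Then \eqref{e:class} holds for view $i$.
\end{lem}
\begin{proof}
With eigenvalues $\mu_j$ and $L^2$ coefficients $c_j$, we have $d_i(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ and $a_i(\lambda)=\sum_jc_j^2\lambda/(\mu_j+\lambda)$. Use $z/(1+z)\le z^\kappa$ for $\kappa\in(0,1]$, and the concavity of $z^{\gamma_i}$. This gives $d_i(\lambda)\le3+\lambda^{-\gamma_i}$ and $a_i(\lambda)\le3\lambda+\lambda^{\beta_i}$.
\end{proof}

\begin{thm}\label{thm:kcca-lower}
Let $s_2<2$. There is a sequence of problems in $\calP$, with $\calH_1$ of dimension three, for which the following holds. For every $\eta>0$ there is $c>0$ such that exact KCCA satisfies
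\begin{gather*}
\liminf_{N\to\infty}\ \Pr\Big(\inf_{\lambda_1,\lambda_2>0}\err(\hat f)\ge c\,N^{-2s_2/(s_2+2)}\Big)\ge1-\eta .
\end{gather*}
\end{thm}
\begin{proof}
We build a problem in which too much regularization and too little push $\hat f$ in orthogonal directions. All $\OP$ and $o_P$ terms in this proof are uniform in $(\lambda_1,\lambda_2)$.

\textbf{Step I.} We define the problem. Let $D=\lceil N^{2/(s_2+2)}\rceil$, $\delta=D^{-s_2/2}/8$ and $m=N/(2D)$. Then $\delta\asymp D/N\asymp1/m$, and $N^{-1/2}=o(\delta)$ because $s_2<2$.

Let $\x=(u_1,u_2,u_3)$ be uniform on $\{\pm1\}^3$, with feature vector $\x/\sqrt3$. Let $\y=(j,c)$, where $c$ is a uniform sign and the independent cell index $j$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,D\}$. Its feature vector is $c\sqrt{\kappa_j}\,\mathbf e_j$, with $\kappa_0=1$ and $\kappa_j=\kappa:=D^{1-1/\gamma_2}$ for $j\ge1$. The density with respect to the product of these marginals is
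\begin{gather*}
1+\tfrac34cu_1-\tfrac14u_1u_3\quad(j=0),\qquad 1+c\left(\delta u_1+\tfrac14u_2\right)+\tfrac14u_1u_3\quad(j\ge1),
\end{gather*}
and it lies in $[0,2]$. The operator $\calT^*\calT$ has the eigenfunction $u_1u_3$ with eigenvalue $1/16$. On the span of $u_1,u_2$ it acts as
\begin{gather*}
\begin{bmatrix}9/32+\delta^2/2&\delta/8\\ \delta/8&1/32\end{bmatrix},
\end{gather*}
and it vanishes on the other monomials. So the gap is at least $7/32$, and $f=u_1\cos\vartheta+u_2\sin\vartheta$ with $\tan2\vartheta=\delta/(1+2\delta^2)$. On the cells $j\ge1$ we have $\abs{g}=\abs{\calT f}/\rho\le3\delta$. By Lemma~\ref{lem:member}, the problem is in $\calP$.

\textbf{Step II.} We analyze the uncentered smoother $\RR=\K_2(\K_2+N\lambda_2\I)^{-1}$. Let $n_j$ be the number of observations in cell $j$. With probability tending to one, $1\le n_j\le n_0$ for all $j$ and $m\le n_0$, and we work on this event. Let $\bb_j\in\bbR^N$ have entries $c_i/\sqrt{n_j}$ on the observations in cell $j$ and zero elsewhere. These vectors are orthonormal, and
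\begin{gather*}
\RR=\sum_{j=0}^Dr_j\bb_j\bb_j^\top,\qquad r_j=\frac{\kappa_jn_j}{\kappa_jn_j+N\lambda_2}\le r_0 .
\end{gather*}
Put $t=r_0^{-1}\kappa m/(\kappa m+N\lambda_2)\in(0,1]$. For $j\ge1$ the ratio $r_j/(tr_0)$ lies between $1$ and $n_j/m$. Hence
\begin{gather}\label{e:filter}
\abs{(r_j/r_0)^2-t^2}\le t^2\zeta_j,\qquad \zeta_j:=\abs{n_j^2/m^2-1},\qquad \bbE\zeta_j^2=\calO(1/m).
\end{gather}
Let $\uu_k\in\bbR^N$ hold the sample values of $u_k$. Define $z_{jk}=\bb_j^\top\uu_k$, $\bpsi_k=\RR\uu_k/(r_0\sqrt N)$ and
\begin{gather*}
\bGamma_{kl}=\bpsi_k^\top\bpsi_l=\frac1N\sum_{j=0}^D(r_j/r_0)^2z_{jk}z_{jl}.
\end{gather*}
Given the counts, the vectors $(z_{j1},z_{j2},z_{j3})$ are independent normalized sums of copies of the bounded vector $c\x$. In cell $0$ its mean is $(\frac34,0,0)$. So $z_{01}^2/N=9/32+o_P(1)$, while $z_{02}$ and $z_{03}$ are $\OP(1)$. In the other cells its mean is $(\delta,\frac14,0)$, and its first and third coordinates have covariance $\frac14$. Since $\delta^2m\to0$, for $j\ge1$ the $L^4$ norms of $z_{j1},z_{j3}$ are $\calO(1)$ and that of $z_{j2}$ is $\calO(\sqrt m)$. Taking conditional means and variances gives
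\begin{gather*}
\frac1N\sum_{j\ge1}z_{j1}z_{j3}=\frac{D}{4N}+\OP\Big(\frac{\sqrt D}{N}\Big),\qquad
\frac1N\sum_{j\ge1}z_{j1}z_{j2}=\OP(\delta+N^{-1/2}),\qquad
\frac1N\sum_{j\ge1}z_{j2}^2=\frac1{32}+o_P(1).
\end{gather*}
By H\"older's inequality, $\frac1N\sum_{j\ge1}\zeta_j\abs{z_{jk}z_{jl}}$ is $o_P(\delta)$, $\OP(\delta)$ and $o_P(1)$ in these three cases. Also $\frac1N\sum_{j\ge1}(z_{j1}^2+z_{j3}^2)=\OP(\delta)$. With \eqref{e:filter}, we obtain
\begin{gather}
\bGamma_{11}=\tfrac9{32}+o_P(1),\qquad \bGamma_{22}=t^2\left(\tfrac1{32}+o_P(1)\right)+o_P(\delta),\qquad \bGamma_{33}=\OP(\delta),\nonumber\\
\bGamma_{12}=t\,\OP(\delta)+o_P(\delta),\qquad \bGamma_{13}=\frac{t^2D}{4N}+o_P(\delta),\qquad \bGamma_{23}=o_P(1).\label{e:gram}
\end{gather}

\textbf{Step III.} We show that centering preserves \eqref{e:gram}. Consider ridge regression with an unpenalized intercept, and eliminate the intercept and the slope in either order. This gives
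\begin{gather*}
\SS_2\uu_k=\HH\RR(\uu_k-\nu_k\1),\qquad \nu_k=\frac{\1^\top(\I-\RR)\uu_k}{\1^\top(\I-\RR)\1}.
\end{gather*}
Let $\omega$ be the length of the projection of $\1/\sqrt N$ onto the span of the $\bb_j$. Then $\bbE\omega^2\le(D+1)/N=\calO(\delta)$. We have $\norm{\RR\1}/(r_0\sqrt N)\le\omega$ and $\nu_k=\OP(N^{-1/2}+\omega\norm{\bpsi_k})$. Applying $\HH$ changes the inner product of two vectors in this span by at most $\omega^2$ times the product of their lengths. Therefore
\begin{gather*}
\overline{\bGamma}_{kl}:=\frac{\uu_k^\top\SS_2^2\uu_l}{r_0^2N}=\bGamma_{kl}+\OP(\delta)\norm{\bpsi_k}\norm{\bpsi_l}+o_P(\delta),
\end{gather*}
and so $\overline{\bGamma}$ also satisfies \eqref{e:gram}.

\textbf{Step IV.} We solve the eigenvalue problem. Let $\A=\I+\OP(N^{-1/2})$ be the empirical covariance matrix of $\x$, and write $\hat f(\x)=\btheta^\top\x$. The centered sample values of $\hat f$ are proportional to $\SS_1\vv$, which is a top eigenvector of $\SS_1^2\SS_2^2$. So $\btheta$ is a top eigenvector of
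\begin{gather*}
(1+3\lambda_1)^2\A(\A+3\lambda_1\I)^{-2}\,\overline{\bGamma}=\overline{\bGamma}+\OP(N^{-1/2}).
\end{gather*}
This matrix satisfies \eqref{e:gram} on both sides of the diagonal, and its top eigenvalue is $9/32+o_P(1)$. Normalizing $\theta_1=1$ and solving the last two rows gives
\begin{gather*}
\theta_2=t\,\OP(\delta)+o_P(\delta),\qquad \theta_3=\frac{8t^2D}{9N}+o_P(\delta).
\end{gather*}
Thus $\err(\hat f)=(1+o_P(1))\left((\theta_2-\tan\vartheta)^2+\theta_3^2\right)$, where $\tan\vartheta=\delta/2+o(\delta)$. Choose $C$ so that the $\OP(\delta)$ term is at most $C\delta$ in absolute value with probability at least $1-\eta$. If $t\le1/(4C)$, then $\abs{\theta_2-\tan\vartheta}\ge\delta/4-o_P(\delta)$. Otherwise $\theta_3\ge D/(18C^2N)-o_P(\delta)$. In both cases the error is at least a constant times $\delta^2\asymp N^{-2s_2/(s_2+2)}$.
\end{proof}

\paragraph{Remarks}
1. The infimum in Theorem~\ref{thm:kcca-lower} is inside the probability. The bound therefore applies to cross-validation, and even to a tuning rule that knows $f$.

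2. \citet{Wang16} samples at regularization level $\epsilon'\lambda_i$ in order to come within $\epsilon'$ of exact KCCA. Theorem~\ref{thm:nkcca} shows that level $\lambda_i$ already suffices for the best worst-case rate of exact KCCA.

\subsection{Leverage-corrected NKCCA}

Lemma~\ref{lem:key} suggests using a matrix $\PP$ with zero diagonal that still nearly reproduces $\g$. Let $l_i(\lambda)=\SS_2(\lambda)_{ii}$ be the ridge leverage scores of $\overline{\LL}_2$. The leave-one-out formula deletes the diagonal of $\SS_2(\lambda)$ and divides row $i$ by $1-l_i(\lambda)$. This division is unstable when a score is close to one, which can happen at the very small $\lambda_2$ that a rough $g$ requires. We therefore let each observation choose its own regularization level.

Take levels $\lambda_2=\lambda^{(0)}<\dots<\lambda^{(J)}$ with $\lambda^{(J)}\ge8/N$. Let $j(i)$ be the smallest $j$ with $l_i(\lambda^{(j)})\le1/2$. It exists because $l_i(\lambda)\le(\overline{\LL}_2)_{ii}/(N\lambda)\le4/(N\lambda)$. \emph{Leverage-corrected NKCCA} is $\hat f_{\PP}$ with
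\begin{gather}\label{e:corrected}
\PP_{ii}=0,\qquad \PP_{ik}=\frac{\SS_2(\lambda^{(j(i))})_{ik}}{1-l_i(\lambda^{(j(i))})}\quad(k\ne i).
\end{gather}
All the matrices $\SS_2(\lambda)$ share their eigenvectors, and the nonzero eigenvalues of $\Z$ are those of a matrix of order at most $M_1$. The method thus takes $\calO(N(M_1+M_2)^2+NM_2J)$ arithmetic operations.

On $\calP$ we choose the parameters as follows:
\begin{gather}\label{e:tuning}
\epsilon=\max\left\{N^{-\frac{s_1}{s_1+1}},\ \Big(\frac{\log^3N}{N}\Big)^{s_2}\right\},\qquad
\lambda_i=\epsilon^{1/\beta_i},\qquad q=N\epsilon^{1/\min\{s_2,1\}}.
\end{gather}
Let $J$ be the smallest integer $j\ge0$ with $\lambda_2q^j\ge8/N$, and set $\lambda^{(j)}=\min\{\lambda_2q^j,8/N\}$ for $1\le j\le J$.

\begin{thm}\label{thm:corrected}
Let $\beta_1+\gamma_1>1$. On $\calP$, leverage-corrected NKCCA with the parameters \eqref{e:tuning} uses $M_i=\OP(\epsilon^{-1/s_i}\log N)$ landmarks and satisfies
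\begin{gather*}
\err(\hat f_{\PP})=\begin{cases}\OP\left(N^{-s_1/(s_1+1)}\right)&\text{if }s_2>s_1/(s_1+1),\\[2pt]
\OP\left(N^{-s_2}\log^5N\right)&\text{otherwise.}\end{cases}
\end{gather*}
\end{thm}
\begin{proof}
We verify the conditions of Lemma~\ref{lem:key} in three steps.

\textbf{Step I.} We record some properties of the parameters. Let $\bar\gamma=\max\{\gamma_2,\beta_2\}\le1$. Then $d_2(\lambda)\le Q\lambda^{-\bar\gamma}$ on $(0,1]$ and $q=N\lambda_2^{\bar\gamma}$, so $d_2(\lambda_2)\le QN/q$. For large $N$ we have $q\ge\log^3N$ and $\lambda_2\ge N^{-1/\beta_2}$. Hence $J=\calO(1+\log N/\log q)=\calO(\log N)$. If $s_2>s_1/(s_1+1)$, then $q$ grows as a power of $N$ and $J=\calO(1)$. As in Theorem~\ref{thm:nkcca}, $a_1(\lambda_1)+(d_1(\lambda_1)+1)/N=\calO(\epsilon)$, and $N\lambda_1$ grows as a power of $N$.

\textbf{Step II.} We check conditions~1 and~2. Write $\SS^{(j)}=\SS_2(\lambda^{(j)})$, $\tau_j=\tr\SS^{(j)}$ and $I_j=\{i:j(i)=j\}$. Let $\D_j$ be diagonal, with entries $1/(1-l_i(\lambda^{(j)}))\le2$ on $I_j$ and zero elsewhere. Then
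\begin{gather}\label{e:ladder}
\I-\PP=\sum_{j=0}^J\D_j(\I-\SS^{(j)}).
\end{gather}
An index in $I_j$ has score above $1/2$ at every earlier level. So $\abs{I_j}\le2\tau_{j-1}$ for $j\ge1$, and $\sum_{j\ge1}\abs{I_j}\le2\tau_0$.

The terms of \eqref{e:ladder} occupy disjoint rows and have norm at most $2$. Hence $\norm{\PP}\le p_N:=3\sqrt{J+1}$. Since the scores decrease with $\lambda$, we also have
\begin{gather*}
\norm{\PP}_*\le\Big\lVert\I-\sum_j\D_j\Big\rVert_*+\norm{\D_0\SS^{(0)}}_*+\sum_{j\ge1}\norm{\D_j}_*\le2\tau_0+2\tau_0+4\tau_0 .
\end{gather*}
Lemma~\ref{lem:smoother} gives $\tau_0=\OP(N/q)$, and condition~2 follows.

Every diagonal entry of $\D_0-\I$ is at most $2l_i(\lambda^{(0)})$ in absolute value. Subtracting $\uu^\top(\I-\SS^{(0)})\uu\ge0$ from the quadratic form of \eqref{e:ladder}, we get
\begin{gather*}
\uu^\top(\I-\PP)\uu\ge-\norm{\uu}_\infty\norm{\uu}\Big(\norm{\D_0-\I}_F+\sum_{j\ge1}\norm{\D_j}_F\Big)\ge-5\sqrt{\frac{(J+1)\tau_0}{N}}\,N\norm{\uu}_\infty^2 .
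\end{gather*}
The square root is $\OP(\sqrt{\log N/q})=o_P(1)$, which is condition~1.

\textbf{Step III.} We check condition~3. The diagonal term is zero. By \eqref{e:ladder},
\begin{gather*}
\norm{(\I-\PP)\g}_1\le2\sum_{j=0}^J\sqrt{\abs{I_j}}\,\norm{(\I-\SS^{(j)})\g}.
\end{gather*}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:smoother} give
\begin{gather*}
\frac{\bbE\norm{(\I-\PP)\g}_1}{\sqrt N}\le4\sqrt{a_2(\lambda_2)+\frac1N}+4\sum_{j=1}^J\sqrt{\frac{d_2(\lambda^{(j-1)})}{N}\Big(a_2(\lambda^{(j)})+\frac1N\Big)} .
\end{gather*}
A higher level has a larger bias, but fewer observations use it:
\begin{gather*}
\frac{d_2(\lambda^{(j-1)})}{N}\,a_2(\lambda^{(j)})\le Q^2q^{-1-\bar\gamma(j-1)}\cdot\epsilon\,q^{\beta_2j}=Q^2\epsilon\,q^{\bar\gamma-1}q^{(\beta_2-\bar\gamma)j}\le Q^2\epsilon .
\end{gather*}
So condition~3 holds with $e_N=(J+1)\sqrt\epsilon$, and $p_Ne_N\to0$. Lemma~\ref{lem:key} gives $\err(\hat f_{\PP})=\OP((J+1)^2\epsilon)$, and the bounds on $J$ from Step~I finish the proof.
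\end{proof}

\paragraph{Remarks}
1. If $\norm{g}_{\calH_2}^2\le Q$, we may take $\beta_2=\gamma_2=1$. The first case of the theorem then applies for every $s_1$, with no assumption on the spectrum of view~2. Here $J=0$ for large $N$, so \eqref{e:corrected} is the plain leave-one-out smoother.

2. The tuning of view~2 depends on view~1. In the first case of the theorem, view~2 receives about $N^{s_1/(s_2(s_1+1))}$ landmarks. Regression in view~2 would use about $N^{1/(s_2+1)}$, which is fewer exactly when $s_1>s_2$.

\subsection{Minimax lower bound}

\begin{thm}\label{thm:minimax}
For all $\beta_i,\gamma_i\in(0,1]$ there is $c>0$ such that
\begin{gather*}
\liminf_{N\to\infty}\ \inf_{\hat f}\ \sup_{\calP}\ \Pr\Big(\err(\hat f)\ge c\big(N^{-s_1/(s_1+1)}+(N\log N)^{-s_2}\big)\Big)\ge\frac12 ,
\end{gather*}
where the infimum is over all estimators, which may use the kernels. The first term remains a lower bound if $g$ is revealed to the estimator.
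\end{thm}
\begin{proof}
It suffices to treat the two terms separately. Step~I handles the first, and Steps~II--IV the second.

\textbf{Step I.} Let $D=\lceil N^{1/(s_1+1)}\rceil$ and $\delta^2=D^{-s_1}/200$. Let $\x=(u_1,u_2,j)$ be uniform on $\{\pm1\}^2\times\{1,\dots,D\}$, with feature vector $(u_1\mathbf e_0+u_2\sqrt\kappa\,\mathbf e_j)/\sqrt2$ and $\kappa=D^{1-1/\gamma_1}$. Let view~2 be a uniform sign $y$ with the linear kernel. For $\sigma\in\{\pm1\}^D$, take the density $1+\frac12yf_\sigma(\x)$, where
\begin{gather*}
f_\sigma=\sqrt{1-\delta^2}\,u_1+\delta\sigma_ju_2 .
\end{gather*}
The canonical pair is $(f_\sigma,y)$, with $\rho=1/2$ and $\rho_2=0$. By Lemma~\ref{lem:member} the problem is in $\calP$, and $g$ does not depend on $\sigma$.

The densities are at least $1/4$, so the Kullback--Leibler divergence between any two of the $N$-sample laws is at most $4N\delta^2\le D/50$. By the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov09}, there are at least $2^{D/8}$ sign vectors at pairwise Hamming distance at least $D/8$. The squared sine of the angle between the corresponding functions is at least $\delta^2/4$. An estimate with error below $\delta^2/16$ therefore identifies $\sigma$. By Fano's inequality, identification fails with probability at least $1/2$ for large $N$.

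\textbf{Step II.} We construct a prior by matching moments. Let $R=\lceil2\log N\rceil$. Let $t_0,\dots,t_R$ be the extreme points of the degree-$R$ Chebyshev polynomial on $[1,R^2]$, and let $\pi_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points. Then $\sum_i\pi_i=1$ and $\sum_i\pi_it_i^k=0$ for $1\le k\le R$. The $\pi_i$ alternate in sign, so $\sum_i\abs{\pi_i}$ equals the absolute value of the Chebyshev polynomial at $0$. This is at most $(\frac{R+1}{R-1})^R\le9$.

Define a random pair $(w,\tau)$ that equals $(t_i,\operatorname{sign}\pi_i)$ with probability $\abs{\pi_i}/(9t_i)$, and equals $(1,0)$ with the remaining probability. Then
\begin{gather}\label{e:moments}
1\le w\le R^2,\qquad \bbE w\le2,\qquad \bbE[\tau w]=\tfrac19,\qquad \bbE[\tau w^k]=0\quad(2\le k\le R+1).
\end{gather}

\textbf{Step III.} We define two random problems, indexed by $\chi=\pm1$. Let $D=32NR$, $\delta=D^{-s_2/2}/8$ and $\kappa=D^{1-1/\gamma_2}$. Draw independent copies $(w_j,\tau_j)$ of $(w,\tau)$ and independent uniform signs $\sigma_j$, for $j=1,\dots,D$. Put $W=\sum_jw_j$.

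Let $\x=(u_1,u_2)$ be uniform on $\{\pm1\}^2$, with feature vector $\x/\sqrt2$. Let $\y=(b,c,j)$ have independent coordinates, where $b$ and $c$ are uniform signs and cell $j$ has probability $w_j/W$. Its feature vector is $(b\,\mathbf e_0+c\sqrt\kappa\,\mathbf e_j)/\sqrt2$. The density with respect to the product of the marginals is
\begin{gather}\label{e:hidden}
1+\tfrac12bu_1+c\sigma_j\left(\tfrac14u_2+\chi\delta\tau_ju_1\right)\ \in[0,2].
\end{gather}
With $m_k=\sum_jw_j\tau_j^k/W$, the operator $\calT^*\calT$ vanishes on $u_1u_2$ and acts on the span of $u_1,u_2$ as
\begin{gather*}
\begin{bmatrix}1/4+\delta^2m_2&\chi\delta m_1/4\\ \chi\delta m_1/4&1/16\end{bmatrix}.
\end{gather*}
So the gap is at least $3/16$, and $f=u_1\cos\vartheta+u_2\sin\vartheta$ with $\tan2\vartheta=\chi\delta m_1/(3/8+2\delta^2m_2)$. In particular $\abs{\vartheta}\le4\delta/3$, and the part of $g$ orthogonal to $b$ is bounded by $3\delta$.

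By \eqref{e:moments} and Chebyshev's inequality, $W\le3D$ and $m_1\ge1/20$ with probability tending to one. On this event Lemma~\ref{lem:member} places the problem in $\calP$, and $\chi\vartheta\ge c_0\delta$ for an absolute constant $c_0>0$. An estimate whose error is below a small constant times $\delta^2\asymp(N\log N)^{-s_2}$ therefore identifies $\chi$.

\textbf{Step IV.} We show that $\chi$ cannot be identified. Put $\nu=1/(16R)$, and suppose first that cell $j$ independently receives a Poisson number of observations with mean $\nu w_j$. After averaging over the prior, the data in different cells are independent given $\chi$.

Consider $k$ observations from one cell. Let $F_k(z)$ be their joint law under \eqref{e:hidden} with $\chi\tau_j=z$, averaged over $\sigma_j$. For $k\le1$, this average does not depend on $z$. For every $k$ and $z\in\{-1,0,1\}$ we have $F_k(z)-F_k(-z)=z(F_k(1)-F_k(-1))$. The total variation distance between the data of one cell under $\chi=1$ and under $\chi=-1$ is therefore at most
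\begin{gather*}
\sum_{k\ge2}\abs{\bbE\Big[\tau e^{-\nu w}\frac{(\nu w)^k}{k!}\Big]}\le\sum_{r\ge R+2}\frac{(2\nu R^2)^r}{r!}\le\sum_{r\ge R+2}\Big(\frac e8\Big)^r\le e^{-R}.
\end{gather*}
In the first inequality we expanded the exponential and used \eqref{e:moments} to remove the powers $w^2,\dots,w^{R+1}$. Over all cells the distance is at most $De^{-R}\to0$.

The total number of observations is Poisson with mean $\nu W\ge2N$, so it is at least $N$ with probability tending to one. Given the problem and this total, the observations in random order are independent draws from the problem. Keeping the first $N$ shows that the two mixtures of $N$-sample laws are at total variation distance $o(1)$. Every test of $\chi$ thus has average error probability at least $1/2-o(1)$, and Step~III completes the proof.
\end{proof}

\paragraph{Remarks}
For $\beta_1+\gamma_1>1$, the four theorems give three regimes. If $s_2\ge2s_1/(s_1+2)$, then KCCA and NKCCA learn $f$ as fast as if $g$ were known. If $s_1/(s_1+1)<s_2<2s_1/(s_1+2)$, the corrected method still attains that rate, but KCCA does not. If $s_2<s_1/(s_1+1)$, no method attains it. The optimal exponent is then $s_2$, and KCCA is again suboptimal by a power of $N$.

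\section{Related work}
\label{s:related}

The consistency theorem of \citet{Fukumizu07} requires the regularization to decay more slowly than $N^{-1/3}$, under a compactness condition weaker than our density bound. The closest earlier result is that of \citet{FanLian16}. In our notation it corresponds to $\beta_1=\beta_2=1$ and $\gamma_1=\gamma_2$, which lies in the first of the three regimes.

For linear CCA with Gaussian data in dimensions $p_1$ and $p_2$, \citet{MaLi20} showed that the leading error term for view~1 depends only on $p_1$, with a remainder quadratic in $(p_1+p_2)/N$. \citet{Gao17} obtained separate rates for the two views in sparse CCA. The bound \eqref{e:nkcca} is a nonparametric counterpart of the result of Ma and Li, and Theorem~\ref{thm:kcca-lower} shows that the quadratic term cannot be removed in our setting.

Statistical guarantees for the Nystr\"om method are known for ridge regression \citep{AlaouiMahoney15,Rudi15} and for principal component analysis \citep{Sterge22}. For KCCA, \citet{Wang16} and \citet{MuscoMusco17} compare with the exact solution on the same sample.

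Two ideas used here come from other areas. Deleting the diagonal of a smoother is the principle behind jackknife instrumental variable estimators \citep{Angrist99}. \citet{Hausman12} used it to repair limited information maximum likelihood, a close relative of CCA, under heteroskedasticity. A similar diagonal bias occurs in heteroskedastic PCA \citep{Zhang22}, and combining its removal with undersmoothing is familiar in the estimation of functionals \citep{Robins08,NeweyRobins18}. The second idea is Poissonized moment matching with Chebyshev polynomials \citep{WuYang19}. Related lower bounds that exploit an unknown design appear in \citet{KongValiant18} and \citet{Zeng24}.

\section{Conclusions}
\label{s:conclusion}

We have found the worst-case learning rate of KCCA for two views of different regularity, and shown that the Nystr\"om approximation preserves it. This rate is not always the best possible. A correction based on the ridge leverage scores of the other view attains the minimax exponent.

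Several points remain open. When $s_2\le s_1/(s_1+1)$, our upper and lower bounds differ by a power of $\log N$. The upper bounds concern the leading canonical pair and need $\beta_1+\gamma_1>1$, which always holds when $\beta_1=1$. The tuning uses the exponents of the class. Finally, we have shown that our numbers of landmarks suffice, but not that they are necessary.

\appendix

\section{Proof of Lemma~\ref{lem:key}}
\label{s:proof}

We use the following consequence of the intrinsic-dimension Bernstein inequality \citep[Theorem~7.3.1]{Tropp15}, which extends to Hilbert spaces \citep{Minsker17}. Let $U$ be a sum of independent mean-zero Hilbert--Schmidt operators, each of norm at most $b$. Suppose that $\norm{\bbE UU^*}\le v$, $\norm{\bbE U^*U}\le v$ and $\bbE\norm{U}_F^2\le Nv$. Then, with probability at least $1-1/N$,
\begin{gather}\label{e:bernstein}
\norm{U}\le C\big(\sqrt{v\log N}+b\log N\big)
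\end{gather}
for an absolute constant $C$.

\begin{proof}
Write $\lambda=\lambda_1$, $d=d_1(\lambda_1)\le1/\lambda$, $\SS=\SS_1$ and $p=p_N$. Condition~2 implies $p^2d/N\to0$.

Since $\SS=\SS\HH$, replacing $\PP$ by $\HH\PP\HH$ leaves $\Z$ unchanged. It also preserves the hypotheses. Indeed, $\HH$ has norm at most $1$ on $\ell_2$ and at most $2$ on $\ell_1$ and $\ell_\infty$. The sum $\sum_i\abs{\PP_{ii}}$ changes by at most $\norm{\PP-\HH\PP\HH}_*\le2p$. Since $\norm{(\I-\HH)\g}=\OP(N^{-1/2})$, we have $\norm{(\I-\HH\PP\HH)\g}_1\le2\norm{(\I-\PP)\g}_1+\OP(p)$. So we assume from now on that $\PP=\HH\PP\HH$.

Define the whitened feature vector and its conditional mean by
\begin{gather*}
\xi(\x)=(\bSigma_1+\lambda\I)^{-1/2}\big(k_1(\x,\cdot)-\bbE k_1(\x,\cdot)\big),\qquad \mu(\y)=\bbE[\xi(\x)\mid\y].
\end{gather*}
Then $\norm{\xi}^2\le4/\lambda$, $\bbE[\xi\otimes\xi]\preceq\I$ and $\bbE\norm{\xi}^2=d$. The density bound gives $\bbE[h(\x)^2\mid\y]\le B\,\bbE h^2$ for every $h$, and likewise with the views exchanged. Together with \eqref{e:canonical} and $\rho^2\ge\Delta$, this yields
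\begin{gather}\label{e:conditional}
\bbE[\xi\otimes\xi\mid\y]\preceq B\,\I,\qquad \bbE[\norm{\xi}^2\mid\y]\le Bd,\qquad \norm{\mu}^2\le B,\qquad \abs{f},\abs{g}\le\sqrt{B/\Delta}.
\end{gather}
Let $\varepsilon_i=\xi(\x_i)-\mu(\y_i)$. Let $\Xi,\calM,\calE:\calH_1\to\bbR^N$ be the operators whose $i$-th rows are $\xi(\x_i)/\sqrt N$, $\mu(\y_i)/\sqrt N$ and $\varepsilon_i/\sqrt N$. Thus $\Xi=\calM+\calE$ and $\norm{\calM}_F^2\le B$. We write $\bbE_2$ for expectation conditional on the view~2 sample and its landmarks. Under this conditioning $\PP$, $\calM$ and $\g$ are fixed, and the $\x_i$ are independent.

\textbf{Step I.} We compare $\SS$ with $\Xi$. Apply \eqref{e:bernstein} to $\sum_i(\xi(\x_i)\otimes\xi(\x_i)-\bbE[\xi\otimes\xi])$, with $b=4/\lambda$ and $v=4N/\lambda$. This gives $\norm{\Xi^*\Xi-\bbE[\xi\otimes\xi]}=o_P(1)$. Also $\bbE\norm{(\I-\HH)\Xi}^2=d/N\to0$. Hence the centered empirical covariance operator $\hat{\bSigma}_1$ satisfies
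\begin{gather}\label{e:covariance}
\hat{\bSigma}_1+\lambda\I\succeq(1-o_P(1))(\bSigma_1+\lambda\I).
\end{gather}
By Lemma~\ref{lem:smoother},
\begin{gather*}
\SS^2\preceq\overline{\K}_1(\overline{\K}_1+N\lambda\I)^{-1}=\HH\Xi(\bSigma_1+\lambda\I)^{1/2}(\hat{\bSigma}_1+\lambda\I)^{-1}(\bSigma_1+\lambda\I)^{1/2}\Xi^*\HH\preceq(1+o_P(1))\HH\Xi\Xi^*\HH .
\end{gather*}
So there is an operator $V:\bbR^N\to\calH_1$ with
\begin{gather}\label{e:factor}
\SS=\HH\Xi V=V^*\Xi^*\HH,\qquad\norm{V}\le1+o_P(1).
\end{gather}

\textbf{Step II.} We show that $\norm{\Z\f-\rho^2\f}=\OP(e_N)$. Put $\rr=\f-\rho\g$. Then
\begin{gather*}
\Z\f-\rho^2\f=(\SS\PP+\rho^2\I)(\SS-\I)\f+\rho\,\SS(\g-\rho\f)-\rho\,\SS(\I-\PP)\g+\SS\PP\rr .
\end{gather*}
By Lemma~\ref{lem:smoother}, the squared norm of the first term is $\OP(p^2(a_1(\lambda)+1/N))$.

Conditional on view~1, the entries of $\g-\rho\f$ are independent, with mean zero and variance at most $B/N$. The second term therefore has expected squared norm at most $B\,\bbE\tr\SS^2/N\le Bd/N$.

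For the third term, let $\bb=\HH(\I-\PP)\g$, so that $\norm{\bb}=\calO(p)$. By \eqref{e:factor} it suffices to bound $\Xi^*\bb$, and \eqref{e:conditional} gives
\begin{gather*}
\norm{\calM^*\bb}\le\sqrt{B/N}\,\norm{\bb}_1\le2\sqrt{B/N}\,\norm{(\I-\PP)\g}_1,\qquad \bbE_2\norm{\calE^*\bb}^2\le Bd\norm{\bb}^2/N .
\end{gather*}

For the fourth term it suffices to bound $\Xi^*\PP\rr$. Write the entries of $\rr$ as $r_i/\sqrt N$. The $r_i$ have conditional mean zero and are bounded by $c_1=2\sqrt{B/\Delta}$. So $\bbE_2\norm{\calM^*\PP\rr}^2\le c_1^2\norm{\calM^*\PP}_F^2/N\le c_1^2Bp^2/N$. Next,
\begin{gather*}
N\,\calE^*\PP\rr=\sum_{i<k}\left(\PP_{ik}\varepsilon_ir_k+\PP_{ki}\varepsilon_kr_i\right)+\sum_i\PP_{ii}\left(\varepsilon_ir_i-\bbE_2[\varepsilon_ir_i]\right)+\sum_i\PP_{ii}\,\bbE_2[\varepsilon_ir_i].
\end{gather*}
Within each of the first two sums the summands are conditionally orthogonal. Each sum thus has second moment at most $2c_1^2Bd\norm{\PP}_F^2\le2c_1^2Bd\,Np^2$. By \eqref{e:conditional} we have $\norm{\bbE_2[\varepsilon_ir_i]}\le c_1\sqrt B$, so the last sum has norm at most $c_1\sqrt B\sum_i\abs{\PP_{ii}}$. By condition~3, all four terms are $\OP(e_N)$.

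\textbf{Step III.} We show that $\uu^\top\Z\uu\le\rho^2-\Delta+o_P(1)$, uniformly over unit vectors $\uu\perp\f$. With $h=V\uu$ we have $\uu^\top\Z\uu=\langle h,\Xi^*\PP\Xi h\rangle$ and $\norm{h}\le1+o_P(1)$.

We first remove the noise. We have $\bbE_2\norm{\calM^*\PP\calE}_F^2\le B^2p^2d/N\to0$, and the same bound holds for $\calE^*\PP\calM$. Using the singular value decomposition, write $\PP=\A_1^\top\A_2$ with $\norm{\A_k}^2\le p$ and $\norm{\A_k}_F^2=\norm{\PP}_*$. The operator $\sqrt N\A_k\calE$ is a sum of conditionally independent rank-one terms. By \eqref{e:conditional}, the bound \eqref{e:bernstein} applies to it with $b=4\sqrt{p/\lambda}$ and $v=B(p/\lambda+\norm{\PP}_*)$. Condition~2 then gives $\norm{\A_k\calE}=o_P(1)$, and so $\norm{\calE^*\PP\calE}=o_P(1)$.

It remains to bound $(\calM h)^\top\PP(\calM h)$. Since $N\norm{\calM h}_\infty^2\le B\norm{h}^2$, condition~1 bounds it by $\norm{\calM h}^2+o_P(1)$. Also $\bbE\norm{\calM^*\calM-\bbE[\mu\otimes\mu]}_F^2\le B^2/N$. The function $\varphi=\langle h,\xi(\cdot)\rangle$ has mean zero, $L^2$ norm at most $\norm{h}$, and $\calT\varphi=\langle h,\mu(\cdot)\rangle$. Therefore
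\begin{gather*}
\norm{\calM h}^2=\norm{\calT\varphi}_{L^2}^2+o_P(1)\le\rho^2-\Delta+\langle\varphi,f\rangle_{L^2}^2+o_P(1).
\end{gather*}
Finally, $\norm{\bbE[f\xi]-\Xi^*\HH\f}=\OP(\sqrt{d/N})=o_P(1)$, because $f$ is bounded. By \eqref{e:factor} and $\uu\perp\f$,
\begin{gather*}
\langle\varphi,f\rangle_{L^2}=\langle h,\Xi^*\HH\f\rangle+o_P(1)=\uu^\top(\SS-\I)\f+o_P(1)=o_P(1).
\end{gather*}

\textbf{Step IV.} We locate the eigenvector. Note that $\norm{\f}=1+o_P(1)$. In an orthonormal basis that starts with $\f/\norm{\f}$, write
\begin{gather*}
\Z=\begin{bmatrix}z&\cc_1^\top\\ \cc_2&\D\end{bmatrix}.
\end{gather*}
We have $\norm{\cc_1}\le p$, and Step~II gives $\abs{z-\rho^2}+\norm{\cc_2}=\OP(e_N)$. By Step~III, with probability tending to one, $\norm{(\theta\I-\D)^{-1}}\le4/\Delta$ for all real $\theta\ge\theta_0:=\rho^2-\Delta/2$. Such a $\theta$ is an eigenvalue of $\Z$ exactly when
\begin{gather*}
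\theta-z-\cc_1^\top(\theta\I-\D)^{-1}\cc_2=0 .
\end{gather*}
The left side is continuous, equals $-\Delta/2+\OP(pe_N)$ at $\theta_0$, and tends to infinity with $\theta$. So, with probability tending to one, the largest real eigenvalue $\theta$ exceeds $\theta_0$. Its eigenvector is proportional to $[1;(\theta\I-\D)^{-1}\cc_2]$. Since $\err$ ignores scale, we may assume that $\norm{\vv-\f}=\OP(e_N)$.

\textbf{Step V.} We pass from the sample to the population. By \eqref{e:estimator}, the centered sample values of $\hat f=\hat f_{\PP}$ are $\sqrt N\,\SS\vv$, and $\lambda\lVert\hat f\rVert_{\calH_1}^2=\vv^\top\SS(\I-\SS)\vv$. Step~IV and Lemma~\ref{lem:smoother} give
\begin{gather*}
\Var_N(\hat f-f)+\lambda\lVert\hat f\rVert_{\calH_1}^2\le\norm{\SS\vv-\f}^2+\vv^\top(\I-\SS)\vv=\OP(e_N^2).
\end{gather*}
Let $f_\lambda$ attain the minimum in $a_1(\lambda)$. By Markov's inequality, $\Var_N(f_\lambda-f)+\lambda\norm{f_\lambda}^2_{\calH_1}=\OP(e_N^2)$ as well. Hence $\langle\hat f-f_\lambda,(\hat{\bSigma}_1+\lambda\I)(\hat f-f_\lambda)\rangle=\OP(e_N^2)$, and \eqref{e:covariance} gives $\Var(\hat f-f_\lambda)=\OP(e_N^2)$. We conclude that
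\begin{gather*}
\err(\hat f)\le\Var(\hat f-f)\le2\Var(\hat f-f_\lambda)+2a_1(\lambda)=\OP(e_N^2).\qedhere
\end{gather*}
\end{proof}

\end{document}
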